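# The excitation cost of an unknown disturbance topology in dynamic network identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data informativity conditions for dynamic networks presuppose the disturbance topology, that is, the zero pattern of the noise model. We determine how much additional excitation is needed when this pattern is unknown. We consider fully measured Gaussian networks with rational dynamics, known network topology and possibly reduced rank noise, whose data would be informative if the pattern were known. Only finitely many such networks explain the same data. If the probed nodes can separate them, a mean squared error of order $1/N$ at all of them requires an expected probing energy of $(c+o(1))\log N$, and this energy suffices. The constant $c$ depends on the network through an explicit $H_\infty$ formula, and the lower bound covers all adaptive experiments. When the number of noise sources per node is known, we give an exact path-based condition for generic separation. Finally, when no other excitation is present, $L-2$ of the $L$ nodes generically suffice for probing. A cascade needs this many, although it needs none when its disturbance topology is known.

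## 1 Introduction

A dynamic network consists of measured node signals that are connected by linear modules and driven by excitation signals and noise [2]. Excitation is costly, so it is attractive to let the noise do its work. A noise source can serve as excitation for the modules into a node if it is known not to enter that node directly. Conditions for identifiability [3] and for signal allocation [5] therefore depend on the disturbance topology, as do estimators for reduced rank noise [4].

Fonken, Ramaswamy and Van den Hof [1] proposed to estimate this topology from data. For $L$ nodes and noise rank $p$ they give two path-based conditions. The first is used to reconstruct the innovation. It calls for at least $L-p$ persistent excitation signals, whose energy grows linearly with the data length $N$. The second makes the data informative once the correct topology has been selected. It is left open what the selection itself costs.

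Related questions have been studied in two other settings. In static regression with possibly invalid instruments, majority and plurality rules determine when the valid instruments can be recognized from passive data [13–15]. In experiment design, the input cost has been minimized for a required accuracy [8] and for discrimination between given models [9,11]. Closest to our energy bound is the work of Chatzikiriakos, Jamieson and Iannelli [12]. For a known finite list of state-space systems they bound the sample complexity through a minimax eigenvalue problem, and they match the bound up to constants. In our problem the models form a continuum of unknown order, the noise may be singular, and only input energy is charged.

The objective of this paper is to find the exact cost of not knowing the disturbance topology. We keep the second condition of [1], drop the first, and allow probing at a set of nodes. For Gaussian networks we obtain the following results.

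- **Energy.** If the probed nodes can separate the networks that are indistinguishable without probing, the minimal energy for a mean squared error $O(1/N)$ is $(c+o(1))\log N$. The result is pointwise in the network and $c$ is explicit (Propositions 1–3).
- **Location.** If the number of noise sources per node is known, a condition on vertex-disjoint paths decides whether separation is generic for all Box–Jenkins structures on a graph (Proposition 4).
- **Number of nodes.** Without other excitation, the generic worst case is exactly $L-2$ probed nodes (Propositions 5 and 6). The extremal network satisfies both conditions of [1], so these conditions do not make any topology estimator consistent.

The lower bound uses the change of measure of [9,10]. The matching experiment combines a search over compact sets, as in [16], with a guess that is subsequently confirmed, as in [17].

Section 2 defines the setup and Section 3 gives the lower bound. Section 4 constructs the experiment. Section 5 analyzes it and treats the allocation of probing signals. Examples follow in Section 6 and conclusions in Section 7. All proofs are in the Appendix.

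## 2 Dynamic networks

We add a probing signal $u$ to the setting of [1]:
$$
w(t)=G(q)w(t)+R(q)r(t)+Bu(t)+H(q)e(t),\tag{1}
$$
where

- $q^{-1}$ is the delay operator and $w$ contains the $L$ measured node signals;
- $e$ is Gaussian white noise of dimension $p\le L$ with covariance $\Lambda>0$;
- $r$ is a measured standard Gaussian white signal, independent of $e$, which is free of charge and may be absent;
- $R$ is known, rational, proper and stable;
- $B$ consists of the unit vectors $\mathbf 1_i$, $i\in\mathcal U$, where $\mathcal U$ is the set of probed nodes.

A network is a triple $M=(G,H,\Lambda)$.

**Assumption 1.**

a. $G$ is rational, strictly proper and stable, and $(I-G)^{-1}$ is stable.

b. $G_{jl}=0$ for $l\notin\mathcal N_j$, where the sets $\mathcal N_j\not\ni j$ are known. We write $d_j=|\mathcal N_j|$.

c. $H$ is rational, proper and stable. Its first $p$ rows form a monic matrix $H_a$ with a stable inverse.

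The nodes are thus ordered as in [1], but $p$ need not be known. Define
$$
T=[\,T_r\ \ T_e\,]=(I-G)^{-1}[\,R\ \ H\,],\qquad S=(I-G)^{-1}B .
$$
The matrix $T_e$ has the stable left inverse $T_e^\dagger=[\,H_a^{-1}\ \ 0\,](I-G)$.

The disturbance topology $\mathcal V$ consists of the sets $\mathcal V_j=\{s:H_{js}\ne0\}$, and $\mathcal X_j=\{1,\dots,p\}\setminus\mathcal V_j$. We call $M$ *informative* if, over the rational functions,
$$
\operatorname{rank}\,[\,(T_r)_{\mathcal N_j,:}\ \ (T_e)_{\mathcal N_j,\mathcal X_j}\,]=d_j\qquad\text{for all } j.\tag{2}
$$
This says that for $u=0$ the spectrum of $(w_{\mathcal N_j},e_{\mathcal V_j})$ is positive definite at almost all frequencies, which is the informativity condition of [1, Proposition 2].

Let $\mathcal M$ be the model set. We write every entry of $G$ and $H$ as a ratio of polynomials in $q^{-1}$ of degree at most $n$, with a monic stable denominator. Let $\Theta_{p,n}$ be the set of all coefficient vectors, including $\Lambda$, that represent a member of $\mathcal M$ with noise rank $p$.

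**Assumption 2.** The members of $\mathcal M$ satisfy Assumption 1 and (2). Each $\Theta_{p,n}$ is semialgebraic, i.e. a finite union of sets defined by polynomial equations and inequalities.

By the Tarski–Seidenberg theorem, this covers the set $\mathcal M_{\rm all}$ of all informative networks of all orders. It also covers the subset $\mathcal M_\sigma$ defined by $|\mathcal V_j|\le\sigma_j$, and subsets with prescribed orders or delays.

An *experiment* specifies, for every $N$, how $u(t)$, $1\le t\le N$, is chosen from $w(1),\dots,w(t-1)$, $r(1),\dots,r(t)$ and an independent random seed. It also specifies the final estimates. For $t\le0$ we have $u(t)=0$ and the network is stationary. The cost is
$$
\mathcal E_N(M)=\mathbb E_M\sum_{t=1}^N|u(t)|^2 .
$$

A *twin* of $M$ is another member of $\mathcal M$ that gives the same distribution of $(w,r)$ when $u=0$. A network and its twins form a *twin class*.

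**Lemma 1.** *Two networks in $\mathcal M$ are in the same twin class if and only if they have the same $p$, $\Lambda$ and $T$. Within a class, $\mathcal V_j$ determines row $j$ of $[\,G\ \ H\,]$. A class has at most $\bar m=2^{L^2}$ members, with distinct topologies and distinct $G$. Their orders are bounded in terms of $L$, $R$ and the orders of any one member.*

**Proof:** See Appendix A.

## 3 A lower bound on the probing energy

A twin $M'$ of $M$ is *hidden* if $S'=S$. In that case the two networks generate identically distributed data in every experiment. We call $M$ *resolved* if it has no hidden twin. If all nodes are probed, then $S$ determines $G$ and every network is resolved.

A twin is *masked* if
$$
S'-S=T_e\Lambda^{1/2}D\tag{3}
$$
for a rational matrix $D$, so that the difference in response could also have been produced by noise. Then $D=\Lambda^{-1/2}T_e^\dagger(S'-S)$ is stable and strictly proper. For $p=L$ every twin is masked, with
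$$
D=\Lambda^{-1/2}\big((H')^{-1}-H^{-1}\big)B .\tag{4}
$$
Let $D_1,D_2,\dots$ belong to the masked twins of $M$, and define
$$
\gamma(M)=\min_{\alpha_k\ge0,\ \sum\alpha_k=1}\ \max_\omega\ \lambda_{\max}\Big(\sum_k\alpha_kD_k(e^{i\omega})^*D_k(e^{i\omega})\Big),\qquad c(M)=\frac2{\gamma(M)}.\tag{5}
$$
We set $c(M)=0$ if there is no masked twin, and $c(M)=\infty$ if there is a hidden one. Thus $c(M)$ is finite exactly when $M$ is resolved.

**Proposition 1 (Lower bound).** *Let Assumption 2 hold, let $M\in\mathcal M$ have topology $\mathcal V$, and let $\ell_N\to\infty$. Consider any experiment with a topology estimate $\hat{\mathcal V}$ such that*

1. *$\mathbb P_M(\hat{\mathcal V}=\mathcal V)\to1$;*
2. *$\mathbb P_{M'}(\hat{\mathcal V}=\mathcal V)\le e^{-\ell_N}$ for every twin $M'$ and all large $N$.*

*Then $M$ is resolved and $\liminf_N\mathcal E_N(M)/\ell_N\ge c(M)$.*

**Proof:** See Appendix B.

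**Remark 1.** Twins that are not masked do not appear in (5). They can be detected in a noise-free combination of the node signals, as in the variance-free estimation of [4].

## 4 Disturbance topology estimation with minimal energy

We now construct an experiment that attains the bound. Almost all samples are collected without probing and are used to locate the twin class. A few trials at the end select one member. Put
$$
J=\lfloor\sqrt N\rfloor,\qquad N_0=N-2J(2\bar m+1),
$$
and take $u(t)=0$ for $t\le N_0$. We only consider large $N$. Write $z=(w,r)=z^\circ+\bar Su$, where $z^\circ$ is the stationary response to $(r,e)$ and $\bar S=[\,S^\top\ 0\,]^\top$.

### 4.1 Step 1: Estimating the twin class

**Lemma 2.** *Under Assumption 2 there are compact sets $\mathcal K_1,\mathcal K_2,\dots$, each contained in some $\Theta_{p,n}^m$, with the following properties.*

1. *Every $\theta=(\theta_1,\dots,\theta_m)\in\mathcal K_i$ lists a complete twin class without repetition, and the topology of $\theta_a$ depends only on $i$ and $a$.*
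2. *Every twin class is listed in some $\mathcal K_i$.*
3. *With $C_\theta(\tau)$ the covariance function of $z^\circ$, there are constants $\kappa_i,\nu_i$ such that*
$$
|\theta-\theta'|\le\kappa_i\max_{0\le\tau\le\nu_i}|C_\theta(\tau)-C_{\theta'}(\tau)|\qquad(\theta,\theta'\in\mathcal K_i).
$$

**Proof:** See Appendix A.

Let $\hat C$ be the unbiased sample covariance function of the first $N_0$ samples, set to zero at lags $\tau\ge N_0$. Select the first index $\hat\imath\le N$ for which some $\theta\in\mathcal K_{\hat\imath}$ satisfies
$$
\max_{0\le\tau\le\log N}|C_\theta(\tau)-\hat C(\tau)|\le N^{-1/4}.\tag{6}
$$
Let $\hat\theta$ be a measurable minimizer of $\max_{\tau\le\nu_{\hat\imath}}|C_\theta(\tau)-\hat C(\tau)|$ over $\mathcal K_{\hat\imath}$, and put
$$
\hat{\mathcal K}=\{\theta\in\mathcal K_{\hat\imath}:|\theta-\hat\theta|\le N^{-1/8}\}.
$$

### 4.2 Step 2: Designing the probing signals

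A *test* for member $a$ consists of an input sequence $v$ and, for each $b\ne a$, a weight sequence $x_b$ and a threshold $\beta_b$. The sequences are finitely supported in $t\ge1$ and all numbers are rational. The test is *valid* at $\theta$ if for all $b\ne a$
$$
\langle x_b,\bar S_av\rangle<\beta_b,\qquad
\langle x_b,\bar S_bv\rangle>\beta_b+\sqrt2,\qquad
\operatorname{Var}\langle x_b,z^\circ\rangle<1,\tag{7}
$$
where the inner product is that of $\ell_2$.

**Lemma 3.** *Let $M$ be resolved and have a twin. For every $\epsilon>0$ there is a test for $M$, valid at its twin class, with $\|v\|^2<c(M)+\epsilon$.*

**Proof:** See Appendix A.

Consider the finitely many tests that are supported in $\{1,\dots,J\}$ and whose numbers have numerators and denominators bounded by $J$ in absolute value. For each member we select, among those valid on all of $\hat{\mathcal K}$, one with the smallest $\|v\|$. A member without such a test receives no trial.

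### 4.3 Step 3: Selecting a member

The remaining time is divided into $2\bar m+1$ slots of length $2J$. A *trial* of member $a$ with amplitude $A'$ occupies one slot. It waits for $J$ samples, applies $A'v$, and records
$$
y_b=\langle x_b,z\rangle-A'\beta_b,\qquad b\ne a,
$$
with time counted from the middle of the slot. A *round* with amplitude $A'$ performs one trial for each member that has a test. It returns the first member with $\max_by_b\le A'/\sqrt2$, if there is one.

Given $\ell_N$, let $A>1$ solve $\sqrt2A-\sqrt A-1=\sqrt{2\ell_N+2}$. Then $A^2/\ell_N\to1$.

---

**Algorithm 1.**

**Inputs:** $\mathcal M$, $R$, $\mathcal U$, $N$, $\ell_N$. **Outputs:** $\hat{\mathcal V}$, $\hat G$.

1. Compute $\hat\theta$ from the first $N_0$ samples. If it has one member, select that member and go to 4.
2. Select the tests.
3. Perform a round with amplitude $\sqrt A$. If it returns a member, perform a trial of that member with amplitude $A$, and select it if $\max_by_b\le\sqrt A$. If no member has been selected, select the result of a round with amplitude $3A$.
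4. Output the topology and the matrix $G$ of the selected member of $\hat\theta$. Replace $\hat G$ by zero if $\|\hat G\|_2^2>\log N$.

If no index or no member is found, output $\hat G=0$ and an arbitrary topology.

---

**Remark 2.** Algorithm 1 serves to show that (5) is the right constant. We make no claim about its computational cost.

## 5 Theoretical analyses

### 5.1 Optimality of Algorithm 1

**Proposition 2 (Attainability).** *Let Assumption 2 hold, and let $\ell_N\to\infty$ with $\ell_N=o(\sqrt N)$. For every resolved $M\in\mathcal M$, Algorithm 1 satisfies*
$$
\mathbb P_M(\hat{\mathcal V}\ne\mathcal V)\le e^{-\ell_N}\ \text{ for all large }N,\qquad
\limsup_N\mathcal E_N(M)/\ell_N\le c(M).
$$

**Proof:** See Appendix C.

Selecting a twin causes an error in $G$ that does not decrease with $N$. A mean squared error of order $1/N$ therefore corresponds to $\ell_N\sim\log N$. Below, $\|\cdot\|_2$ is the $H_2$ norm.

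**Proposition 3 (Logarithmic cost).** *Let Assumption 2 hold and let $M\in\mathcal M$.*

1. *If an experiment achieves $\mathbb E\|\hat G-G\|_2^2=O(1/N)$ at every member of the twin class of $M$, then $M$ is resolved and*
$$
\liminf_N\mathcal E_N(M)/\log N\ge c(M).
$$
2. *At every resolved $M$, Algorithm 1 with $\ell_N=\log N+2\log\log N$ achieves $\mathbb E\|\hat G-G\|_2^2=O(1/N)$ and*
$$
\limsup_N\mathcal E_N(M)/\log N\le c(M).
$$

**Proof:** See Appendix D.

**Remark 3.** The estimate $\hat{\mathcal V}$ can also be passed to any estimator that requires the topology and uses the first $N_0=N-O(\sqrt N)$ samples. The output then equals the one obtained with the true topology with probability $1-o(1/N)$. For a bounded loss the two risks differ by $o(1/N)$.

### 5.2 Generic conditions for allocating the probing signals

It remains to decide which sets $\mathcal U$ resolve a network.

#### 5.2.1 Vertex-disjoint paths

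In this subsection the columns of $R$ are unit vectors. We fix a graph with edges $w_l\to w_j$ for $l\in\mathcal N_j$, edges $e_s\to w_j$ for $s\in\mathcal V_j$, and an edge from each component of $r$ and $u$ to its node. We also fix the sets $\mathcal F_j\subseteq\mathcal V_j$ of sources with direct feedthrough to node $j$. Monicity means $\mathcal F_j=\{j\}$ for $j\le p$.

A *Box–Jenkins (BJ) structure* on the graph assigns a delay and numerator and denominator degrees to every edge of $G$ and $H$. The delay is zero exactly for the feedthrough edges. All coefficients are independent, except that $H_{jj}$ is monic for $j\le p$. We consider the coefficient values that satisfy Assumption 1.

Delete the edges from noise sources into $w_j$. For a set $\mathcal A$ of noise sources, let $b_j(\mathcal A)$ be the maximum number of vertex-disjoint paths from $(r,u,e_{\mathcal A})$ to $w_{\mathcal N_j}$ in the remaining graph. An *exchange pair* at node $j$ is a pair $s\in\mathcal X_j$, $k\in\mathcal V_j\setminus\mathcal F_j$ with
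$$
b_j\big(\mathcal X_j\setminus\{s\}\big)<b_j\big((\mathcal X_j\setminus\{s\})\cup\{k\}\big).\tag{8}
$$
In words, $e_s$ is indispensable for exciting the inputs of node $j$, but $e_k$ could take its place.

**Proposition 4 (Path-based condition).** *Suppose that for every $j$ there are $d_j$ vertex-disjoint paths from $(r,e_{\mathcal X_j})$ to $w_{\mathcal N_j}$, as in [1, Proposition 4]. Take $\mathcal M=\mathcal M_\sigma$ with $\sigma_j=|\mathcal V_j|$.*

1. *If there is no exchange pair, then in every BJ structure on the graph almost all networks belong to $\mathcal M$ and are resolved.*
2. *If there is an exchange pair, then in some BJ structure on the graph a nonempty open set of networks belong to $\mathcal M$ and have a hidden twin.*

**Proof:** See Appendix E.

Condition (8) can be checked by maximum flow computations. For $\mathcal U=\emptyset$, part 1 says that there is generically no twin, so that no probing is needed.

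#### 5.2.2 Number of probed nodes

The next allocation uses the network topology only.

**Proposition 5.** *Let $L\ge3$, let $r$ be absent, and take $\mathcal M=\mathcal M_{\rm all}$. For every network topology there is a set $\mathcal U$ of $L-2$ nodes with the following property. For almost all $G$ in any BJ structure, every network in $\mathcal M$ with this $G$ is resolved.*

**Proof:** See Appendix F.

## 6 Examples

### 6.1 A cascade that needs $L-2$ probed nodes

Let $p=L\ge3$, let $r$ be absent, and take
$$
\mathcal N_j=\{2,\dots,j-1\},\qquad\mathcal V_1=\{1\},\qquad\mathcal V_j=\{j-1,j\}\quad(j\ge2).\tag{9}
$$
The edges $e_l\to w_l$ give the paths required by [1, Proposition 3]. The edges $e_{l-1}\to w_l$ give those required by [1, Proposition 4].

**Proposition 6.** *Let $\mathcal M$ be $\mathcal M_{\rm all}$, or $\mathcal M_\sigma$ with $\sigma_j=|\mathcal V_j|$. Every network with topology (9) that satisfies Assumption 1 belongs to $\mathcal M$, and it has a hidden twin unless $\{2,\dots,L-1\}\subseteq\mathcal U$.*

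*If these nodes are probed, and $\Lambda=I$, $H_{jj}=1$ and $H_{j,j-1}=hq^{-1}$ with $h\ne0$, then*
$$
c(M)=\sum_{i=1}^{L-2}\frac{2}{h^2+h^4+\dots+h^{2i}}.\tag{10}
$$

**Proof:** See Appendix G.

For $L=3$ and $u=0$ we have $w_1=e_1$ and $w_2=e_2+hq^{-1}e_1$, and the ambiguity is the identity
$$
w_3=gq^{-1}w_2+e_3+hq^{-1}e_2=(g+h)q^{-1}w_2+e_3-h^2q^{-2}e_1 .
$$
Both descriptions satisfy the path conditions of [1]. They have the same residual and the same number of noise edges. Neither BIC nor any other rule is consistent at both without probing. This does not contradict [1, Proposition 2], which assumes a correctly estimated topology.

Since (10) is unbounded as $h\to0$, no single constant can replace $c(M)$ on the whole model set.

### 6.2 A network with reduced rank noise

The six-node network of [1] has $p=4$, $\mathcal F_5=\{3\}$, $\mathcal F_6=\{2\}$, and the following graph.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
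|---|---|---|---|---|---|---|
| $\mathcal N_j$ | 4 | 5 | 1, 5 | 2 | 1, 6 | 3 |
| $\mathcal V_j$ | 1, 4 | 2 | 2, 3 | 2, 4 | 2, 3 | 2, 4 |

As shown in [1], it satisfies the path hypothesis of Proposition 4 without $r$. For $\mathcal U=\emptyset$, node 3 has the exchange pair $(s,k)=(1,2)$. Indeed $b_3(\{4\})=1$, while the edges $e_4\to w_1$ and $e_2\to w_5$ give $b_3(\{2,4\})=2$.

Now take $\mathcal U=\{6\}$. The probing signal reaches the single input of each of the nodes 1, 2, 4 and 6. For nodes 3 and 5 it reaches $w_5$ and $w_6$, respectively, by a path that is disjoint from both $e_1\to w_1$ and $e_4\to w_1$. Hence no exchange pair remains. For almost all coefficients, and with $|\mathcal V_j|$ known, one signal of expected energy $O(\log N)$ therefore replaces the two persistent signals allocated in [1].

## 7 Conclusions

For Gaussian networks that are informative given their disturbance topology, not knowing this topology leaves a finite ambiguity. Removing it can require probing at all but two nodes. Once suitable nodes are available, the energy needed for the parametric rate is only logarithmic in the data length, with the exact constant (5). It remains open whether this constant can be attained by a procedure with the computational cost of node-wise least squares.

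## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** The distribution of $(w,r)$ determines $T_r$, and hence the distribution of $w-T_rr=T_ee$. Since $T_e$ has a stable causal left inverse, the innovation of this process is $H(\infty)e$. Its covariance has rank $p$ and its first $p$ components are $e$. So $p$, $\Lambda$ and $T_e$ are determined. The converse is immediate.

Every member of the class satisfies $(I-G)T=[\,R\ \ H\,]$. Restrict row $j$ to the columns of $r$ and $\mathcal X_j$. By (2), the resulting linear equations determine row $j$ of $G$, and then $H=(I-G)T_e$ determines row $j$ of $H$. This also shows that $G$ determines the member. There are at most $2^{L^2}$ topologies, and Cramer's rule bounds the orders. ∎

**Lemma 2.** The entries of $(I-G)^{-1}$ have a common monic stable denominator, namely $\det(I-G)$ times the product of the denominators in $G$. Thus $G$, $T$ and $S$ have stable realizations that depend polynomially on the coefficients. Their impulse responses are locally Lipschitz in the coefficients, in the $\ell_1$ norm. By the Lyapunov equation, each covariance $C(\tau)$ is a semialgebraic function of the coefficients.

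Fix $p$ and $n$. By Lemma 1 there is $n'\ge n$ such that all twins of networks in $\Theta_{p,n}$ are represented in $\Theta_{p,n'}$. The covariance sequences on $\Theta_{p,n'}$ have realizations of bounded dimension. Hence there is $\nu$ such that two of them that agree up to lag $\nu$ agree at all lags.

Fix a list of $m$ distinct topologies. Let $Z$ be the set of vectors $(C(0),\dots,C(\nu))$ of networks in $\Theta_{p,n}$ whose twin class has exactly these topologies. We use three facts from [18]:

- first-order formulas over semialgebraic sets define semialgebraic sets;
- a semialgebraic family of nonempty sets has a semialgebraic selection;
- the domain of a semialgebraic map splits into finitely many $C^1$ cells on each of which the map is $C^1$.

By the first two facts, $Z$ is semialgebraic and there is a semialgebraic map $\psi:Z\to\Theta_{p,n'}^m$ that lists the class in the given order. Each cell of $\psi$ is a countable union of compact sets, and $\psi$ is Lipschitz on each of these. Enumerate their images under $\psi$, over all $p$, $n$ and lists. These are the sets $\mathcal K_i$. ∎

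**Lemma 3.** We first choose the input and then the weights.

*Step 1.* Suppose there are masked twins. Let $\mathcal Q$ be the closure of the set of vectors $(\|D_kv\|^2)_k$, where $v$ is finitely supported and $\|v\|=1$. This set is compact. It is also convex, because for $\sqrt\lambda\,v_1+\sqrt{1-\lambda}\,q^{-\tau}v_2$ the cross terms vanish as $\tau\to\infty$.

The maximum of $\sum\alpha_ky_k$ over $y\in\mathcal Q$ is the squared $H_\infty$ norm of the stacked matrices $\sqrt{\alpha_k}D_k$. The minimax theorem therefore gives $\max_{y\in\mathcal Q}\min_ky_k=\gamma(M)$. After scaling we obtain a finitely supported $v$ with
$$
\|v\|^2<c(M)+\epsilon,\qquad\|D_kv\|^2>2\quad\text{for all masked twins}.
$$
If there is no masked twin, start from $v=0$.

For a twin $b$ that is not masked, the filter $(I-T_eT_e^\dagger)(S_b-S)$ is nonzero. An arbitrarily small perturbation puts $v$ outside the kernels of these finitely many filters.

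*Step 2.* Let $\Pi=[\,I\ \ {-T_r}\,]$, so that $\Pi z^\circ=T_ee$ and $\Pi\bar S_b=S_b$. For a twin $b$ put
$$
F=\begin{cases}\Lambda^{-1/2}T_e^\dagger\Pi&\text{if $b$ is masked},\\(I-T_eT_e^\dagger)\Pi&\text{otherwise},\end{cases}
\qquad f=F(\bar S_b-\bar S)v .
$$
Let $F^*$ be the adjoint on $\ell_2(\mathbb Z)$, and call $\langle x_b,(\bar S_b-\bar S)v\rangle$ the gap.

In the masked case $Fz^\circ$ is standard white noise and $f=D_bv$. The weight $x_b=F^*f/\|f\|$ gives variance $1$ and gap $\|f\|>\sqrt2$, and we shrink it slightly. In the other case $Fz^\circ=0$ and $f\neq0$, so $x_b=2F^*f/\|f\|^2$ gives variance $0$ and gap $2$.

Variance and gap are continuous on $\ell_2$. We can therefore make all sequences rational and finitely supported, shift them jointly into $t\ge1$, and choose rational thresholds that satisfy (7). ∎

## Appendix B. Proof of Proposition 1

A hidden twin would contradict the two conditions, so $M$ is resolved. If there is no masked twin, nothing remains to be shown.

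Let $M_k$ be a masked twin and put $\xi=\Lambda^{-1/2}e$. By (3), under $M_k$
$$
w=T_rr+Su+T_e\Lambda^{1/2}\tilde\xi,\qquad\tilde\xi=\xi+D_ku .
$$
Under $M$ the same equation holds with $\tilde\xi=\xi$. So under both networks the data are the same function of the seed, $r$ and $\tilde\xi$, and $u(t)$ depends on $\tilde\xi$ only through times before $t$.

The seed, $r$ and $(\tilde\xi(t))_{t\le0}$ have the same joint distribution under both networks. Given these and its own past, $\tilde\xi(t)$ is Gaussian with unit covariance. Its mean is $0$ under $M$ and $(D_ku)(t)$ under $M_k$. By the chain rule and data processing, the Kullback–Leibler divergence of the data satisfies
$$
\mathrm{KL}(\mathbb P_M\|\mathbb P_{M_k})\le\tfrac12\,\mathbb E_M\sum_{t=1}^N|(D_ku)(t)|^2 .
$$
Data processing for the event $\{\hat{\mathcal V}=\mathcal V\}$ gives
$$
\mathrm{KL}(\mathbb P_M\|\mathbb P_{M_k})\ge\mathbb P_M(\hat{\mathcal V}=\mathcal V)\,\ell_N-\log2=(1-o(1))\ell_N .
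$$
Average over $k$ with the minimizing weights in (5). For each realization of $u$, extended by zero, Parseval's theorem gives $\sum_k\alpha_k\|D_ku\|^2\le\gamma(M)\|u\|^2$. Hence $(1-o(1))\ell_N\le\frac12\gamma(M)\mathcal E_N(M)$. ∎

## Appendix C. Proof of Proposition 2

Constants may depend on $M$, and $N$ is taken large. The proof treats in turn the samples without probing, a single trial, the error probability and the energy.

*Step 1.* Let $i_0$ be the first index such that $\mathcal K_{i_0}$ lists the true class, say as $\theta^0$, and let $a_0$ be the true member. Let $\Omega_1$ be the event that $\theta^0$ satisfies (6).

Each entry of $\hat C(\tau)$, $\tau\le\log N$, is a quadratic form in standard Gaussian variables. Since the spectrum of $z^\circ$ is bounded, its matrix has operator norm $O(1/N)$ and squared Frobenius norm $O(1/N)$. The Hanson–Wright inequality [19] bounds the probability of a deviation $\eta\le1$ by $2e^{-c_1N\eta^2}$. A union bound gives $\mathbb P(\Omega_1^c)\le e^{-c_2\sqrt N}$.

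No element of $\mathcal K_i$, $i<i_0$, has the true covariance function. By compactness, these sets are at a positive distance from it on a fixed finite set of lags. Hence $\hat\imath=i_0$ on $\Omega_1$, and Lemma 2 gives
$$
|\hat\theta-\theta^0|\le2\kappa_{i_0}\max_{\tau\le\nu_{i_0}}|\hat C(\tau)-C_{\theta^0}(\tau)|\le2\kappa_{i_0}N^{-1/4}.\tag{11}
$$
So on $\Omega_1$ the set $\hat{\mathcal K}$ contains $\theta^0$ and has diameter at most $2N^{-1/8}$.

The energy is always bounded by a polynomial in $N$, so $\Omega_1^c$ contributes $o(1)$ to $\mathcal E_N$. If $M$ has no twin, the proof is complete.

Otherwise, every test selected on $\Omega_1$ is valid at $\theta^0$. Conversely, any fixed test that is valid at $\theta^0$ is eventually eligible, because the inequalities (7) are strict. The selected inputs therefore have bounded norms. By Lemma 3, the true member has a test with $\|v\|^2<c(M)+\epsilon$.

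*Step 2.* Let $\Omega_2$ be the event that $|(r,e)(t)|\le N+|t|$ for all $t\le N$. Then $\mathbb P(\Omega_2^c)\le e^{-c_3N^2}$. On $\Omega_1$, a trial with amplitude $A'$ yields
$$
y_b=A'\big(\langle x_b,\bar S_{a_0}v\rangle-\beta_b\big)+g_b+\varepsilon_b .
$$
Here $g_b$ is the contribution of $(r,e)$ during the slot. Conditionally on everything before the slot, it is centered Gaussian with variance below $1$.

The term $\varepsilon_b$ is the contribution of all signals before the slot. These have decayed exponentially for at least $J$ samples, and all weights and inputs are polynomially bounded. Thus $|\varepsilon_b|\le1$ on $\Omega_2$. By (7), on $\Omega=\Omega_1\cap\Omega_2$:

- in a trial of the true member, $y_b\le g_b+1$ for all $b$;
- in a trial of any other member, $y_{a_0}\ge\sqrt2A'+g_{a_0}-1$.

*Step 3.* In this step all events are intersected with $\Omega$, and we use the Gaussian tail bound $e^{-x^2/2}$. A round with amplitude $A'$ is performed and fails to return $a_0$ with probability at most
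$$
2\bar m\exp\big(-(A'/\sqrt2-1)^2/2\big).
$$
This is $o(1)$ for $A'=\sqrt A$, and it is $e^{-(9/4+o(1))\ell_N}$ for $A'=3A$.

The trial with amplitude $A$ rejects the true member with probability at most $\bar m\exp(-(\sqrt A-1)^2/2)=o(1)$. It accepts a wrong member with probability at most
$$
\exp\big(-(\sqrt2A-\sqrt A-1)^2/2\big)=e^{-\ell_N-1}.
$$
Failing to select $a_0$ requires such an acceptance or a failure of the last round. Since $\ell_N=o(\sqrt N)$, we conclude that
$$
\mathbb P(\Omega\text{ fails or }a_0\text{ is not selected})\le e^{-\ell_N}.\tag{12}
$$
By part 1 of Lemma 2, selecting $a_0$ gives the true topology.

*Step 4.* On $\Omega_1$ the first round uses energy $O(A)$, and all trials together use $O(A^2)$. With probability $1-o(1)$ the first round returns $a_0$ and the next trial accepts it. The remaining energy is then at most $(c(M)+\epsilon)A^2$. Hence $\mathcal E_N(M)\le(c(M)+\epsilon+o(1))\ell_N$ for every $\epsilon>0$. ∎

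## Appendix D. Proof of Proposition 3

For part 1, the members of the class have distinct $G$. Let $\hat{\mathcal V}$ be the topology of the member whose $G$ is nearest to $\hat G$. By Markov's inequality its error probability is at most $C/N$ at each member, for some constant $C$. Apply Proposition 1 with $\ell_N=\log(N/C)$.

For part 2, the energy bound is Proposition 2. Outside the event in (12), the truncation of $\hat G$ is inactive for large $N$, and $\|\hat G-G\|_2=O(|\hat\theta-\theta^0|)$. Sample covariances at fixed lags have variance $O(1/N)$, so the first inequality in (11) gives a contribution $O(1/N)$. The event in (12) has probability at most $1/(N\log^2N)$, and the squared error on it is $O(\log N)$. ∎

## Appendix E. Proof of Proposition 4

Fix $j$, and drop this index from $d_j,b_j,\mathcal V_j,\mathcal X_j$. Let $P$ consist of the rows $\mathcal N_j$ of $(I-G)^{-1}$, and let $\pi=P\mathbf 1_j$. With $H_j$ the $j$th row of $H$, put
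$$
t^\circ=PH-\pi H_j,\qquad W(\mathcal A)=[\,PR\ \ PB\ \ t^\circ_{\mathcal A}\,].
$$
The matrix $t^\circ$ is the transfer from $e$ to $w_{\mathcal N_j}$ after the noise edges into $w_j$ have been deleted. It does not depend on $H_j$.

For independent edge gains, the rank of a transfer matrix is at most the maximum number of vertex-disjoint paths, with equality for almost all gains [6,7]. This applies to BJ structures by evaluation at a real point outside the unit disc. Each source has at most one gain fixed to $1$, which only normalizes its column. So for almost all coefficients (2) holds and $\operatorname{rank}W(\mathcal A)=b(\mathcal A)$ for all $\mathcal A$.

Add a strictly proper row $\delta$ to $G_{j,\mathcal N_j}$. The matrices $T$ and $S$ are preserved exactly when
$$
\delta\,[\,PR\ \ PB\,]=0,\qquad H'_j=H_j-\delta PH=\mu H_j-\delta t^\circ,\qquad\mu=1-\delta\pi .\tag{13}
$$
Here $\mu(\infty)=1$ and $H_j'(\infty)=H_j(\infty)$.

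*Part 1.* Suppose a hidden twin has $\delta\ne0$ in row $j$. Put $\mathcal A^-=\mathcal V\setminus\mathcal V'$ and $\mathcal A^+=\mathcal V'\setminus\mathcal V$. The bound $\sigma_j$ gives $|\mathcal A^+|\le|\mathcal A^-|$. Feedthrough terms are preserved and generically nonzero, so $\mathcal A^-\cap\mathcal F_j=\emptyset$. Also $\mathcal A^+\ne\emptyset$, since otherwise $\delta W(\mathcal X)=0$, contrary to (2).

Let $\mathcal Y=\mathcal X\setminus\mathcal A^+$. Dividing (13) by $\mu$ shows that $H_{j,\mathcal A^-}$ belongs to the space
$$
\{\,y\,t^\circ_{\mathcal A^-}:\ y\text{ rational},\ yW(\mathcal Y)=0\,\}.
$$
This space does not depend on $H_j$ and has dimension $b(\mathcal Y\cup\mathcal A^-)-b(\mathcal Y)$. If this is less than $|\mathcal A^-|$, membership imposes a nontrivial linear condition on the free numerator coefficients of $H_{j,\mathcal A^-}$. By Fubini's theorem this occurs only on a null set. There are finitely many choices of $j$ and $\mathcal A^\pm$, so outside a null set
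$$
d\ge b(\mathcal Y\cup\mathcal A^-)=b(\mathcal Y)+|\mathcal A^-|\ge d-|\mathcal A^+|+|\mathcal A^-|\ge d .
$$
Equality holds throughout, and in particular $b(\mathcal Y)=d-|\mathcal A^+|$. For $s\in\mathcal A^+$ we obtain $b(\mathcal X\setminus\{s\})\le d-1$, while adding the columns $\mathcal A^-$ raises the rank to $d$. Some single column $k\in\mathcal A^-$ therefore raises it, and $(s,k)$ is an exchange pair.

*Part 2.* Let $(s,k)$ be an exchange pair at $j$. Since $b(\mathcal X)=d$, the two sides of (8) are $d-1$ and $d$. Let the feedthrough entries be constants, let $H_{jk}$ be a free multiple of $q^{-\tau}$, and let all other edges of $G$ and $H$ be free multiples of $q^{-1}$.

For generic coefficients there is a unique rational row $y$ with
$$
yW(\mathcal X\setminus\{s\})=0,\qquad yt^\circ_k=1 .
$$
It does not depend on $H_j$. We can therefore fix $\tau\ge1$ so that $\varphi=H_{jk}y$ is strictly proper. Put $\delta=\varphi/(1+\varphi\pi)$. Then (13) holds with $H'_j=\mu(H_j-\varphi t^\circ)$, which vanishes at $k$ and on $\mathcal X\setminus\{s\}$. This defines a network $M'\ne M$ with the same $T$, $S$ and $\Lambda$, and with $|\mathcal V'|\le|\mathcal V|$.

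We check (2) for $M'$. Only row $j$ needs attention. The columns of $P[\,R\ \ H\,]$ belonging to $r$ and $\mathcal X\setminus\{s\}$ have rank at least $d-1$ and are annihilated by $\delta$. Since $\delta(PH)_k=H_{jk}\ne0$, column $k$ raises the rank to $d$.

It remains to obtain stability. The matrices $G$, $(I-G)^{-1}$, $H$, $H_a^{-1}$ and their counterparts in $M'$ are proper, and they depend rationally on the coefficients. Choose algebraically independent coefficients. The substitution $q^{-1}\mapsto\rho q^{-1}$ preserves the structure, commutes with the construction, and multiplies all poles by $\rho$. For small rational $\rho>0$ all eight matrices are stable. The new coefficients are still algebraically independent, so no nongeneric cancellation or loss of rank occurs there. Stability and the rank conditions therefore persist in a neighborhood. ∎

## Appendix F. Proof of Proposition 5

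Write $\bar{\mathcal N}_a=\mathcal N_a\cup\{a\}$. Choose nodes $a\ne b$ that maximize $|\bar{\mathcal N}_a\cup\bar{\mathcal N}_b|$ and, subject to this, $|\bar{\mathcal N}_a|+|\bar{\mathcal N}_b|$. Probe all other nodes. We show that a hidden twin cannot differ from $M$ in any row $j$.

If $d_j=L-1$, then (2) requires $|\mathcal X_j|\ge L-1$. Either $p=L$ and $\mathcal V_j=\{j\}$, or $p=L-1$ and $\mathcal V_j=\emptyset$. The same holds for the twin, so the rows agree by Lemma 1.

Let $d_j\le L-2$, and let $\Delta$ be row $j$ of $G'-G$. Since $S'=S$, the row $\Delta(I-G)^{-1}$ vanishes on $\mathcal U$. Hence $\Delta$ is a combination of rows $a$ and $b$ of $I-G$. As $\Delta$ vanishes outside $\mathcal N_j$, it suffices to show that these two rows are generically independent on the columns outside $\mathcal N_j$.

Comparison with the pair formed by $j$ and a node outside $\bar{\mathcal N}_j$ gives
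$$
|\bar{\mathcal N}_a\cup\bar{\mathcal N}_b|\ge d_j+2 .
$$
Suppose $\bar{\mathcal N}_a\subseteq\mathcal N_j$. If $j=b$, the union has only $d_j+1$ elements, a contradiction. If $j\ne b$, the pair $(j,b)$ is better than $(a,b)$, again a contradiction. The same argument applies to $\bar{\mathcal N}_b$.

Thus $\bar{\mathcal N}_a\setminus\mathcal N_j$ and $\bar{\mathcal N}_b\setminus\mathcal N_j$ have distinct representatives. The corresponding $2\times2$ minor of $I-G$ is a nonzero polynomial in the modules. So $\Delta=0$ for almost all $G$. ∎

## Appendix G. Proof of Proposition 6

*Step 1: twins.* Node 1 has no outgoing module, so
$$
(T_e)_{\mathcal N_j,:}=(I-G_{\mathcal N_j,\mathcal N_j})^{-1}H_{\mathcal N_j,:}.
$$
Columns $1,\dots,j-2$ of $H_{\mathcal N_j,:}$ form a triangular matrix with diagonal entries $H_{l,l-1}\ne0$. This proves (2).

For $3\le j\le L$ put $\phi=H_{j,j-1}/H_{j-1,j-1}$. Since $H$ is triangular, monic and stably invertible, $\phi$ is stable and strictly proper. Define $M^j$ by
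$$
[\,I-G'\ \ H'\,]=U[\,I-G\ \ H\,],\qquad U=I-\phi\,\mathbf 1_j\mathbf 1_{j-1}^\top .
$$
It satisfies Assumption 1 and has the same $T_e$. Only row $j$ changes, and $\mathcal V'_j=\{j-2,j\}$. Columns $1,\dots,j-3,j-1$ of $H_{\mathcal N_j,:}$ form a nonsingular triangular matrix, so $M^j$ is informative. It is a twin in both model sets. Moreover
$$
S'-S=\phi\,(I-G)^{-1}\mathbf 1_j\mathbf 1_{j-1}^\top B,
$$
so $M^j$ is hidden unless $j-1\in\mathcal U$.

*Step 2: the constant.* Put $\lambda_j=h^2+\dots+h^{2(L-j+1)}$ and $\Sigma=\sum_{j=3}^L1/\lambda_j$. The vector $hq^{-1}H^{-1}\mathbf 1_j$ has squared norm $\lambda_j$ at every frequency. By (4), it is the only nonzero column of the matrix $D$ of $M^j$, and it belongs to the input at node $j-1$. The weights $\alpha_j=1/(\lambda_j\Sigma)$ give $\gamma(M)\le1/\Sigma$.

For the reverse inequality take any twin, and let $j\ge3$ be its last changed row. Then $H'=UH$ with $U=(I-G')(I-G)^{-1}$. The matrix $U$ is unit lower triangular and agrees with $I$ below row $j$.

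Only columns $1,\dots,j-1$ of $(T_e)_{\mathcal N_j,:}$ are nonzero, so by (2) the set $\mathcal X'_j$ contains at least $j-2$ of them. If it contained $1,\dots,j-2$, row $j$ would be unchanged. Hence $H'_{j,j-1}=0$, which gives $U_{j,j-1}=-hq^{-1}$ and
$$
U^{-1}\mathbf 1_{j-1}=\mathbf 1_{j-1}+hq^{-1}\mathbf 1_j .
$$
The column of $D=H^{-1}(U^{-1}-I)B$ that belongs to node $j-1$ therefore again has squared norm $\lambda_j$.

Let $Q$ be diagonal, with entry $1/(\lambda_i\Sigma)$ at node $i-1$ for $3\le i\le L$, and zero elsewhere. Then $\operatorname{tr}Q=1$, and $\operatorname{tr}(QD^*D)\ge1/\Sigma$ for every twin. Every convex combination of the matrices $D^*D$ thus has an eigenvalue of at least $1/\Sigma$. So $\gamma(M)=1/\Sigma$, which is (10). ∎
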